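\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Remark}{Remark}

\def\SS{\mathbb{S}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\F{\mathbb{F}}
\def\W{\mathbb{W}}
\def\LL{\mathbb{L}}
\def\B{\mathcal{B}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}
\def\eps{\varepsilon}

\begin{document}

\title{Test Functions and Optimal Moduli of Continuity\\ for Nonlinear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-uniform Feller continuity of a transition probability implies weak continuity of the corresponding nonlinear filter. Feinberg and Kasyanov proved that this property can be verified on a countable set of test functions that determines weak convergence and contains the constant~1. This paper provides a finite and quantitative version of their criterion. Let the hidden state belong to a Borel subset of a Polish space with a metric bounded by~1, and let $e_N(\mu)$ be the $N$-point quantization error of its predicted distribution $\mu$. We construct $O(N)$ Lipschitz test functions, depending on $\mu$, such that a discrepancy of at most $\eps$ in each test changes the one-step distribution of the filter by $O(e_N(\mu)+\eps\sqrt N)$ in the Kantorovich--Rubinstein metric. The constants are absolute. For every non-Dirac $\mu$, the number of tests and the resulting modulus of continuity are optimal up to absolute constants. In particular, if hidden states form a bounded subset of $\R^k$ and the transition probability is Lipschitz in the semi-uniform sense, then the filter is H\"older with exponent $2/(k+2)$, and on a cube this exponent cannot be increased. We also characterize all sets of bounded continuous functions for which the original criterion is valid.
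\end{abstract}

\section{Introduction}\label{s1}

A control problem with a hidden state is usually solved by passing to a completely observable problem whose state includes the posterior distribution of the hidden state \cite{Rh,Yu}. Existence of optimal policies and convergence of approximations rely on weak continuity of the transition probability for posterior distributions, that is, of the nonlinear filter. Weak continuity of the original transition probability does not guarantee this property \cite[Example~4.1]{FKZ}.

For \emph{Partially Observable Markov Decision Processes (POMDPs)}, sufficient conditions for weak continuity of the filter were found in \cite{FKZ,Saldi}, and for models given by explicit equations in \cite{FIKK}. Feinberg, Kasyanov, and Zgurovsky \cite{FKZJOT,FKZSIAM} treated the wider class of \emph{Markov Decision Processes with Incomplete Information (MDPIIs)}. They introduced semi-uniform Feller continuity and showed that an MDPII has this property exactly when the associated \emph{Markov Decision Process with Complete Information (MDPCI)} has it. The definition consists of one test for each bounded continuous function $f$ of the hidden state. The test requires that a discrepancy $\Delta_f$, which is uniform over sets of observations, tends to zero. Building on a condition of Kara, Saldi, and Y\"uksel \cite{Saldi}, Feinberg and Kasyanov \cite[Theorem~4]{FK} proved that countably many tests are enough if the test functions determine weak convergence and include the constant~1.

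This criterion does not say what finitely many tests guarantee, and it gives no rate. Rates are known under stronger hypotheses. Demirci, Kara, and Y\"uksel \cite{DKY1,DKY2} obtained linear bounds for filters of POMDPs. Their results use the factorization of the model into a state transition kernel and an observation kernel, and they require bounds in total variation for at least one of the factors.

The main result of this paper, Theorem~\ref{th:main}, is a finite and quantitative form of the criterion from \cite{FK}, on the same spaces. Take a metric on the hidden states that is bounded by~1. Consider two joint distributions of the hidden state and the observation, and let $\mu$ be the distribution of the hidden state under the first one. For every $N$ there is a set $\F_N(\mu)$ of at most $CN$ functions, each 1-Lipschitz and bounded by~1, such that
\[
D\le C\Big(e_N(\mu)+\sqrt N\max_{f\in\F_N(\mu)}\Delta_f\Big).
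\]
Here $e_N(\mu)$ is the quantization error, $C$ is an absolute constant, and $D$ is a distance that controls all Lipschitz tests simultaneously, as well as the distance between the distributions of the posteriors. No compactness, dimension bound, density, or factorization is assumed. Theorem~\ref{th:lower} gives matching lower bounds for each individual non-Dirac $\mu$. No $N$ tests guarantee an accuracy better than $e_{N+1}(\mu)$, and the modulus $\inf_N\{e_N(\mu)+\eps\sqrt N\}$ is attained up to an absolute factor. In addition, the more elementary Theorem~\ref{th:qual} removes countability and the constant function from the criterion in \cite{FK} and identifies all sets of bounded continuous functions for which it holds.

The closest predecessor of the displayed inequality known to us is due to Bradley \cite{Br}. He used Khinchin's inequality to show that the absolute regularity and strong mixing coefficients of two $\sigma$-fields differ by a factor of order at most $\sqrt N$ if one of them has $N$ atoms. This corresponds to $N$ hidden states with the discrete metric. For a general metric, when one of the two joint distributions is the product of the marginals of the other, our results compare dependence coefficients of the types $\theta$ and $\tau$ from \cite{DDL}. The difficulty for general metrics is that indicators of cells are not Lipschitz, while linear operators extending Lipschitz functions from $N$ points cannot have norms bounded uniformly in $N$; see \cite{JL}. We construct an extension operator that is bounded on a smaller class of functions, and we show that this class still contains enough tests.

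Several ingredients of the proofs are borrowed. Lipschitz extension by partitions of unity goes back to Whitney; see \cite{LN} for randomized constructions in metric spaces. Nested random samples of a metric space were used in \cite{TZ}, and halving a set by means of nearest neighbors is familiar from Bor\r{u}vka's spanning tree algorithm. The sampling weights in the lower bound are those used for coresets in clustering \cite{LS}. Random signs are a standard tool for lower bounds on transportation distances; see \cite{Bo} for a recent application involving quantization errors.

Section~\ref{s2} states the results for stochastic kernels. Theorems~\ref{th:main} and~\ref{th:lower} are proved in Sections~\ref{s3} and~\ref{s4}. Section~\ref{s5} applies them to MDPCIs, and Section~\ref{s6} deals with belief-MDPs.

\section{Test Functions for Semi-Uniform Feller Kernels}\label{s2}

Throughout the paper, $\SS_1,\SS_2,\SS_3$ are nonempty Borel subsets of Polish spaces. For a separable metric space $\SS$, we write $\B(\SS)$ for its Borel $\sigma$-field and $\PP(\SS)$ for the set of probability measures on it. The Dirac measure at $x$ is $\delta_x$, and $\xi(f):=\int f\,d\xi$.

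The metric $d$ on $\SS_1$ is assumed to be bounded by~1. Replacing a metric with its minimum with~1 achieves this and preserves the topology. For a space $\SS$ with such a metric, let $\LL(\SS)$ be the set of 1-Lipschitz functions $f:\SS\to[-1,1]$. For a finite signed measure $\xi$ on $\SS$, put
\[
\|\xi\|:=\sup_{f\in\LL(\SS)}\xi(f).
\]
By separability, the supremum can be taken over a fixed countable set. We abbreviate $\LL:=\LL(\SS_1)$. On $\PP(\SS_1)$ we always use the Kantorovich--Rubinstein metric $\|\mu-\mu'\|$. It is bounded by~1, metrizes weak convergence, and equals the infimum of $\int d(x,x')\gamma(dx,dx')$ over couplings $\gamma$ of $\mu$ and $\mu'$ \cite[Theorems~11.3.3, 11.8.2]{Du}.

For $\Pi,\Pi'\in\PP(\SS_1\times\SS_2)$ and a bounded Borel function $f$ on $\SS_1$, define
\[
\Delta_f(\Pi,\Pi'):=\sup_{B\in\B(\SS_2)}\left|\int_{\SS_1}f(x)\Pi'(dx,B)-\int_{\SS_1}f(x)\Pi(dx,B)\right|,
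\]
and let $\Delta(\Pi,\Pi'):=\sup_{f\in\LL}\Delta_f(\Pi,\Pi')$. We say that a stochastic kernel $\Psi$ on $\SS_1\times\SS_2$ given $\SS_3$ \emph{passes the test $f$ at $s\in\SS_3$} if
\[
\Delta_f\big(\Psi(\,\cdot\,|s),\Psi(\,\cdot\,|s^{(n)})\big)\to0\quad\text{whenever } s^{(n)}\to s.
\]
It \emph{passes the test $f$} if it does so at every $s$.

\begin{definition}[\cite{FKZJOT}]
A stochastic kernel $\Psi$ on $\SS_1\times\SS_2$ given $\SS_3$ is \emph{semi-uniform Feller} if it passes the test $f$ for every bounded continuous function $f$ on $\SS_1$.
\end{definition}

Let $\F$ be a set of bounded continuous functions on $\SS_1$. It \emph{determines weak convergence} if, for sequences of probability measures, $\mu_n(f)\to\mu(f)$ for all $f\in\F$ implies that $\mu_n\to\mu$ weakly. It \emph{separates finite measures} if two finite measures with equal integrals of all $f\in\F$ coincide. Our starting point is the following result.

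\begin{theorem}[{\cite[Theorem~4]{FK}}]\label{th:FK}
Suppose that $\F$ is countable, contains the constant~$1$, and determines weak convergence. Then $\Psi$ is semi-uniform Feller if and only if it passes all tests from $\F$.
\end{theorem}

A set that determines weak convergence and contains~1 separates finite measures. Therefore the next theorem contains Theorem~\ref{th:FK}. Its proof reduces the question to the classical argument by tightness and separation.

\begin{theorem}\label{th:qual}
Let $\F$ be an arbitrary set of bounded continuous functions on $\SS_1$.
\begin{itemize}
\item[{\rm(a)}] Suppose that $\F$ separates finite measures. Then $\Psi$ is semi-uniform Feller if and only if it passes all tests from $\F$ and its marginal $\Psi(\,\cdot\,,\SS_2|\,\cdot\,)$ is weakly continuous.
\item[{\rm(b)}] The conclusion of Theorem~\ref{th:FK} holds for all $\SS_2$, $\SS_3$, and $\Psi$ if and only if $\F$ separates finite measures and determines weak convergence.
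\end{itemize}
\end{theorem}

\begin{proof}
(a) Necessity is clear. For sufficiency, let $s^{(n)}\to s$. Put $\Pi_n:=\Psi(\,\cdot\,|s^{(n)})$ and $\Pi:=\Psi(\,\cdot\,|s)$, and denote their marginals on $\SS_1$ by $\mu_n$ and $\mu$. Fix a bounded continuous $g$. Choose sets $B^{(n)}$ attaining the supremum in $\Delta_g(\Pi,\Pi_n)$ within $1/n$, and consider the finite measures
\[
\nu_n:=\Pi_n(\,\cdot\,,B^{(n)})+\Pi(\,\cdot\,,\SS_2\setminus B^{(n)})\le\mu_n+\mu .
\]
Since $\nu_n-\mu=\Pi_n(\,\cdot\,,B^{(n)})-\Pi(\,\cdot\,,B^{(n)})$, we have $\nu_n(f)\to\mu(f)$ for $f\in\F$. Every probability measure on $\SS_1$ is tight, and a sequence of tight probability measures converging weakly to a tight limit is uniformly tight \cite[Theorem~11.5.3]{Du}. Hence $\{\nu_n\}$ is bounded and uniformly tight. By Prokhorov's theorem, each of its subsequences has a further weakly convergent subsequence. The limit agrees with $\mu$ on $\F$, so it equals $\mu$. Thus $\Delta_g(\Pi,\Pi_n)\le|\nu_n(g)-\mu(g)|+1/n\to0$.

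(b) Suppose that $\F$ has both properties and $\Psi$ passes all tests from $\F$. Taking $B=\SS_2$ shows that the marginal is weakly continuous, and (a) applies.

For the converse, let $\SS_3=\{0,1,1/2,1/3,\ldots\}$. If $\mu_n(f)\to\mu(f)$ for all $f\in\F$ without weak convergence, take a one-point space $\SS_2$, $\Psi(\,\cdot\,|1/n)=\mu_n$, and $\Psi(\,\cdot\,|0)=\mu$. If distinct finite measures $\alpha,\beta$ agree on $\F$, multiply them by a common factor so that $\alpha+\beta$ has mass~1, and take $\SS_2=\{0,1\}$,
\[
\Psi(\,\cdot\,|0)=\alpha\otimes\delta_0+\beta\otimes\delta_1,\qquad
\Psi(\,\cdot\,|1/n)=\beta\otimes\delta_0+\alpha\otimes\delta_1 .
\]
In both cases $\Psi$ passes all tests from $\F$ and is not semi-uniform Feller.
\end{proof}

We now introduce the distance that the tests will control. Given $\Pi,\Pi'\in\PP(\SS_1\times\SS_2)$, let $\lambda$ be a finite measure dominating their marginals on $\SS_2$. By disintegration \cite[Proposition~7.27]{BS},
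\[
\Pi(dx,dy)=\Phi_y(dx)p(y)\lambda(dy),\qquad \Pi'(dx,dy)=\Phi'_y(dx)p'(y)\lambda(dy),
\]
where $\Phi_y$ and $\Phi'_y$ are the posterior distributions given the observation $y$. Put
\begin{equation}\label{eq:D}
\xi_y:=p'(y)\Phi'_y-p(y)\Phi_y,\qquad D(\Pi,\Pi'):=\int_{\SS_2}\|\xi_y\|\,\lambda(dy).
\end{equation}
The value of $D$ does not depend on the choice of $\lambda$, and $D\le2$. Splitting $\SS_2$ according to the sign of $\xi_y(f)$ gives
\begin{equation}\label{eq:L1}
\Delta_f(\Pi,\Pi')\le\int_{\SS_2}|\xi_y(f)|\,\lambda(dy)\le2\Delta_f(\Pi,\Pi').
\end{equation}
In particular, $\Delta\le D$. In $D$ the test function is chosen after the observation, while in $\Delta$ it is chosen in advance.

Let $\phi\in\PP(\PP(\SS_1)\times\SS_2)$ be the distribution of the pair $(\Phi_y,y)$ when $y$ has distribution $p\,d\lambda$, and let $\hat\phi$ be the distribution of $\Phi_y$. Define $\phi'$ and $\hat\phi'$ from $\Pi'$ in the same way. The following lemma explains why $D$ is the relevant distance for filtering.

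\begin{lemma}\label{lem:filter}
We have $D(\Pi,\Pi')\le D(\phi,\phi')\le3D(\Pi,\Pi')$ and $\|\hat\phi'-\hat\phi\|\le D(\phi,\phi')$.
\end{lemma}

\begin{proof}
Omit the argument $y$. The integrand in $D(\phi,\phi')$ is the supremum of $p'G(\Phi')-pG(\Phi)$ over $G\in\LL(\PP(\SS_1))$. The choices $G(z)=z(f)$, $f\in\LL$, show that it is at least $\|\xi\|$. It is at most $|p'-p|+p\|\Phi'-\Phi\|$. Since $|p'-p|=|\xi(1)|\le\|\xi\|$ and $p(\Phi'-\Phi)=\xi-(p'-p)\Phi'$, this is at most $3\|\xi\|$. The last assertion follows by integrating with a fixed $G$.
\end{proof}

For $\mu\in\PP(\SS_1)$, define the \emph{quantization errors} (see \cite{GL}) and the associated modulus by
\[
e_N(\mu):=\inf_{A\subset\SS_1,\ 1\le|A|\le N}\int_{\SS_1}d(x,A)\,\mu(dx),\qquad
\Omega_\mu(\eps):=\inf_{N\ge1}\big\{e_N(\mu)+\eps\sqrt N\big\}.
\]
Separability and dominated convergence give $e_N(\mu)\downarrow0$. Hence $\Omega_\mu(\eps)\downarrow0$ as $\eps\downarrow0$. Also, $e_N(\mu)=0$ if and only if the support of $\mu$ has at most $N$ points. Indeed, if it has $N+1$ points at mutual distances at least $4r>0$, then every set of $N$ points is at distance at least $r$ from the ball of radius $r$ around one of them.

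Our main result is as follows.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. For every $\mu\in\PP(\SS_1)$ and every $N=1,2,\ldots$ there is a set $\F_N(\mu)\subset\LL$ of at most $CN$ functions such that
\begin{equation}\label{eq:main}
D(\Pi,\Pi')\le C\Big(e_N(\mu)+\sqrt N\max_{f\in\F_N(\mu)}\Delta_f(\Pi,\Pi')\Big)
\end{equation}
for every $\SS_2$ and all $\Pi,\Pi'\in\PP(\SS_1\times\SS_2)$ with $\Pi(\,\cdot\,,\SS_2)=\mu$. Consequently, for such $\Pi$ and $\Pi'$,
\begin{equation}\label{eq:modulus}
D(\Pi,\Pi')\le C\,\Omega_\mu\big(\Delta(\Pi,\Pi')\big).
\end{equation}
\end{theorem}

Letting $N$ grow turns \eqref{eq:main} into a criterion with countably many tests.

\begin{corollary}\label{cor:kernel}
For a stochastic kernel $\Psi$ on $\SS_1\times\SS_2$ given $\SS_3$, each of the following statements implies the others:
\begin{itemize}
\item[{\rm(a)}] $\Psi$ is semi-uniform Feller;
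\item[{\rm(b)}] at each $s\in\SS_3$, $\Psi$ passes all tests from $\bigcup_N\F_N(\Psi(\,\cdot\,,\SS_2|s))$;
\item[{\rm(c)}] $D(\Psi(\,\cdot\,|s),\Psi(\,\cdot\,|s^{(n)}))\to0$ whenever $s^{(n)}\to s$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (a) implies (b). Under (b), the upper limit of the distances in (c) is at most $Ce_N(\Psi(\,\cdot\,,\SS_2|s))$ for every $N$, so (c) holds. Under (c), $\Psi$ passes all tests from $\LL$, and Theorem~\ref{th:qual}(b) gives (a).
\end{proof}

For the lower bounds, let $\SS_2=[0,1]$. Denote by $\mathcal M(\mu)$ the set of probability measures on $\SS_1\times[0,1]$ whose marginals are $\mu$ and the Lebesgue measure. Let $\Pi_0\in\mathcal M(\mu)$ be the product measure, under which the observation carries no information.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_*>0$ such that the following statements hold for every $\mu\in\PP(\SS_1)$.
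\begin{itemize}
\item[{\rm(a)}] For any bounded Borel functions $f_1,\ldots,f_N$ on $\SS_1$ and any $\eta>0$, there is $\Pi'\in\mathcal M(\mu)$ with $\Delta_{f_j}(\Pi_0,\Pi')=0$ for all $j$ and $D(\Pi_0,\Pi')\ge e_{N+1}(\mu)-\eta$.
\item[{\rm(b)}] For any $\eps$ with $0<\eps<e_1(\mu)$, there is $\Pi'\in\mathcal M(\mu)$ with $\Delta(\Pi_0,\Pi')\le\eps$ and $D(\Pi_0,\Pi')\ge c_*\Omega_\mu(\eps)$.
\end{itemize}
\end{theorem}

By (a), an inequality of the form \eqref{eq:main} with $N$ tests must have an additive term of at least $e_{N+1}(\mu)$, whatever factor multiplies the tests. By (b), the bound \eqref{eq:modulus} is optimal up to an absolute factor for $\eps<e_1(\mu)$. In the remaining range $\Delta\ge e_1(\mu)$, we simply have $\Delta\le D\le2C\Delta$.

\section{Construction of Finite Sets of Test Functions}\label{s3}

This section proves Theorem~\ref{th:main}. The symbols $C_1,C_2,C_3$ denote absolute constants, which we do not optimize.

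Fix $\mu\in\PP(\SS_1)$ and a set $A\subset\SS_1$ of $n\ge1$ points. A \emph{hierarchy} is a chain of nonempty sets
\[
A=B_0\supset B_1\supset\cdots\supset B_J,\qquad |B_l|\le2^{-16l}n .
\]
A function $z:A\to\R$ is \emph{admissible} for the hierarchy if its restriction to $B_l$ is $16^{-l}$-Lipschitz for every $l$. Lemma~\ref{lem:ext} extends admissible functions to $\SS_1$ linearly. Lemma~\ref{lem:random} constructs a random admissible function whose distribution changes little under Lipschitz shifts.

\begin{lemma}\label{lem:ext}
There are a hierarchy and continuous functions $w_a:\SS_1\to[0,1]$, $a\in A$, with $\sum_aw_a=1$, such that
\[
Tz(x):=\sum_{a\in A}w_a(x)z(a),\qquad u(x):=\sum_{a\in A}w_a(x)d(x,a)
\]
have the following properties, where $C_1\ge2$:
\begin{itemize}
\item[{\rm(i)}] $Tz$ is $C_1$-Lipschitz for every admissible $z$;
\item[{\rm(ii)}] $\mu(u)\le110\int d(x,A)\mu(dx)$, and $u$ is $2C_1\sqrt n$-Lipschitz.
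\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the hierarchy.} Put $M:=2^{16}$, $K_l:=4M(l+1)$, and $B_0:=A$. We construct the sets at random. Given $B_l$, let
\[
\rho_l(x):=d(x,B_l),\qquad \bar\rho_l(x):=(1+2^{-l})\rho_l(x)\le2\rho_l(x).
\]
If $|B_l|<K_l$, set $J:=l$ and $\sigma_l\equiv+\infty$, and stop. Otherwise, let $\sigma_l(x)$ be the $K_l$-th smallest of the numbers $d(x,b)$, $b\in B_l$. This function is 1-Lipschitz, and $\sigma_l\ge\rho_l$.

List the $K_l$-element subsets of $B_l$ in order of nondecreasing diameter. Keep a subset if it is disjoint from all subsets kept earlier. Let $B_{l+1}$ consist of one point from each kept subset, together with the results of $\lfloor|B_l|/(2M)\rfloor$ independent uniform draws from $B_l$. Then $1\le|B_{l+1}|\le|B_l|/M$. The construction therefore has finitely many possible outcomes, and each of them is a hierarchy.

Fix $x\in\SS_1$ and suppose that $l<J$. A set of $K_l$ points of $B_l$ nearest to $x$ has diameter at most $2\sigma_l(x)$. It meets a kept subset whose diameter is no larger. Hence, for every outcome,
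\begin{equation}\label{eq:three}
\rho_{l+1}(x)\le3\sigma_l(x).
\end{equation}
There are at least $|B_l|/(4M)$ draws. They all miss these $K_l$ points with conditional probability at most $\exp(-K_l/(4M))\le2^{-l-1}$. If they do not, then $\rho_{l+1}(x)\le\sigma_l(x)$. Thus
\[
\E[\rho_{l+1}(x)\,|\,B_0,\ldots,B_l]\le(1+2^{-l})\sigma_l(x).
\]
Let $\tau(x):=\min\{l:\sigma_l(x)\ge\bar\rho_l(x)\}\le J$. The event $\{\tau(x)>l\}$ is determined by $B_0,\ldots,B_l$, and on it the last bound is at most $(1+2^{-l})^2\rho_l(x)$. Applying this to the stopped sequence $\rho_{\min\{l,\tau(x)\}}(x)$ gives
\[
\E\,\rho_{\tau(x)}(x)\le\prod_{l\ge0}(1+2^{-l})^2\rho_0(x)\le\exp(4)\,d(x,A)\le55\,d(x,A).
\]
We integrate in $x$ and fix an outcome for which
\begin{equation}\label{eq:outcome}
\int\rho_{\tau(x)}(x)\,\mu(dx)\le55\int d(x,A)\,\mu(dx).
\end{equation}

\emph{Step 2: the operator.} For $l\le J$ define weights indexed by $B_l\cup\{*\}$:
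\[
v_{l,b}(x):=\big(\min\{\sigma_l(x),\bar\rho_l(x)\}-d(x,b)\big)_+,\quad b\in B_l,\qquad
v_{l,*}(x):=\big(\bar\rho_l(x)-\sigma_l(x)\big)_+ .
\]
They are 3-Lipschitz, and $v_{J,*}\equiv0$. At each $x$, fewer than $K_l$ of the weights $v_{l,b}(x)$ are positive. Let $b_l(x)$ be a point of $B_l$ nearest to $x$. The sum $V_l$ of all the weights satisfies
\begin{equation}\label{eq:V}
V_l(x)\ge v_{l,b_l(x)}(x)+v_{l,*}(x)=2^{-l}\rho_l(x).
\end{equation}
For $l=J,J-1,\ldots,0$, put $T_lz(x):=z(x)$ if $x\in B_l$, and otherwise put
\[
T_lz(x):=\frac1{V_l(x)}\Big(\sum_{b\in B_l}v_{l,b}(x)z(b)+v_{l,*}(x)T_{l+1}z(x)\Big).
\]
The last term is absent for $l=J$. Set $T:=T_0$. Then $Tz(x)$ is a convex combination of the values $z(a)$, with coefficients $w_a(x)$ that do not depend on $z$. The recursion at $x$ does not go beyond the level $\tau(x)$, and $\rho_l(x)$ is nondecreasing in $l$. Therefore $w_a(x)>0$ implies $d(x,a)\le2\rho_{\tau(x)}(x)$, and
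\begin{equation}\label{eq:u}
u(x)\le2\rho_{\tau(x)}(x).
\end{equation}

\emph{Step 3: proof of} (i). Let $z$ be admissible, and put $L_l:=16^{-l}$. We first prove by downward induction that
\begin{equation}\label{eq:near}
|T_lz(x)-z(b_l(x))|\le16L_l\rho_l(x),\qquad x\in\SS_1 .
\end{equation}
This is trivial for $x\in B_l$. If $v_{l,b}(x)>0$, then $d(b,b_l(x))\le3\rho_l(x)$, so $|z(b)-z(b_l(x))|\le3L_l\rho_l(x)$. If $l<J$, then \eqref{eq:near} at the level $l+1$ and admissibility give, for all $x$,
\begin{equation}\label{eq:next}
|T_{l+1}z(x)-z(b_l(x))|\le L_l\big(2\rho_{l+1}(x)+\rho_l(x)\big).
\end{equation}
When $v_{l,*}(x)>0$, we have $\rho_{l+1}(x)\le6\rho_l(x)$ by \eqref{eq:three}, so the right-hand side is at most $13L_l\rho_l(x)$. Averaging proves \eqref{eq:near}.

Let $\Lambda_l$ be the Lipschitz constant of $T_lz$, and set $\Lambda_{J+1}:=0$. Take $x\ne x'$, and write $r:=d(x,x')$ and $\rho:=\rho_l(x)$. If $r>\rho/2$, then $\rho_l(x)\le2r$, $\rho_l(x')\le3r$, and $d(b_l(x),b_l(x'))\le6r$. In this case \eqref{eq:near} gives $|T_lz(x)-T_lz(x')|\le86L_lr$.

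Now let $r\le\rho/2$, so that $0<\rho/2\le\rho_l(x')\le3\rho/2$. Write $t_b(\cdot)\equiv z(b)$ and $t_*:=T_{l+1}z$. Call an index $\alpha\in B_l\cup\{*\}$ \emph{active} if $v_{l,\alpha}(x)+v_{l,\alpha}(x')>0$. There are at most $2K_l$ active indices. If $b$ is active, then $d(x,b)\le7\rho/2$. If $*$ is active, then $\sigma_l(x)\le7\rho/2$, and so $\rho_{l+1}(x)\le21\rho/2$. By admissibility, \eqref{eq:near}, and \eqref{eq:next}, every active $\alpha$ satisfies
\[
|t_\alpha(x)-T_lz(x)|\le38L_l\rho .
\]
Since $\sum_\alpha v_{l,\alpha}(x)(t_\alpha(x)-T_lz(x))=0$,
\[
\begin{aligned}
V_l(x')\big(T_lz(x')-T_lz(x)\big)={}&v_{l,*}(x')\big(t_*(x')-t_*(x)\big)\\
&+\sum_\alpha\big(v_{l,\alpha}(x')-v_{l,\alpha}(x)\big)\big(t_\alpha(x)-T_lz(x)\big).
\end{aligned}
\]
The absolute value of the last sum is at most $2K_l\cdot3r\cdot38L_l\rho$. Moreover, $v_{l,*}(x')\le V_l(x')$, and $V_l(x')\ge2^{-l-1}\rho$ by \eqref{eq:V}. The two cases together give
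\[
\Lambda_l\le\Lambda_{l+1}+456K_l8^{-l}.
\]
Thus (i) holds with $C_1:=456\sum_{l\ge0}K_l8^{-l}$. Every function on $A$ is a multiple of an admissible one, so each $w_a$ is Lipschitz.

\emph{Step 4: proof of} (ii). The bound on $\mu(u)$ follows from \eqref{eq:outcome} and \eqref{eq:u}. Put $z_x(a):=d(x,a)$, so that $u(x)=Tz_x(x)$. The function $16^{-J}z_x$ is admissible, and $16^J\le\sqrt n$ because $2^{16J}\le n$. Hence
\[
|u(x)-u(x')|\le|Tz_x(x)-Tz_x(x')|+|T(z_x-z_{x'})(x')|\le(C_1\sqrt n+1)\,d(x,x').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
For every hierarchy there is a random admissible function $Z:A\to[-2,2]$ such that
\begin{equation}\label{eq:shift}
|\Prob(Z+tg\in E)-\Prob(Z\in E)|\le C_2t\sqrt n
\end{equation}
for all $g\in\LL(A)$, $t>0$, and $E\in\B(\R^A)$.
\end{lemma}

\begin{proof}
\emph{Step 1: refinement of the hierarchy.} A finite metric space $X$ with $|X|\ge2$ has a nonempty subset $X'$ such that $|X'|\le|X|/2$ and every point of $X\setminus X'$ has one of its nearest neighbors in $X'$. To see this, order all unordered pairs of points by length, breaking ties arbitrarily, and let each point select the first pair containing it. The selected pairs form a forest, since the last pair of a cycle is selected by neither of its endpoints. Color the forest properly with two colors, and let $X'$ be the smaller color class.

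Set $B_l:=\emptyset$ for $l>J$ and $A_0:=A$. As long as $|A_i|\ge2$, let $A_i'$ be the subset of $A_i$ just described, and put
\[
A_{i+1}:=A_i'\cup B_{\lceil(i+1)/16\rceil}.
\]
Then $B_{\lceil i/16\rceil}\subset A_i$, $A_{i+1}\subset A_i$, and $|A_{i+1}|\le|A_i|/2+2^{-i-1}n$. By induction,
\begin{equation}\label{eq:size}
|A_i|\le(i+1)2^{-i}n .
\end{equation}
The construction ends with a singleton $A_I=\{o\}$. For $x\in A_i\setminus A_{i+1}$ we have
\[
r_x:=d(x,A_i\setminus\{x\})=d(x,A_{i+1}).
\]

\emph{Step 2: the random function.} Put $\theta:=2^{-1/4}$, $\gamma_i:=\theta^i(1+\theta)/2$, and $\kappa_i:=\theta^i(1-\theta)/4$. For $x\in A_i\setminus A_{i+1}$ and $z\in\R^A$, define
\[
F_x(z):=\min\{z(b)+\gamma_id(x,b):\ b\in A_{i+1},\ d(x,b)\le23r_x\},\qquad s_x:=\kappa_ir_x .
\]
Also put $F_o:=0$ and $s_o:=1$. Let $U_x$, $x\in A$, be independent random variables with the density $\chi(v)=\cos^2(\pi v/2)$ for $|v|\le1$ and $\chi(v)=0$ otherwise. Define $Z$ successively on $A_I,A_{I-1},\ldots,A_0$ by
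\[
Z(x):=F_x(Z)+s_xU_x .
\]

We claim that $Z$ is $\theta^i$-Lipschitz on $A_i$. This is trivial for $i=I$. Suppose that it holds for $i+1$. The McShane extension
\[
x\mapsto\min_{b\in A_{i+1}}\{Z(b)+\gamma_id(x,b)\}
\]
is $\gamma_i$-Lipschitz and equals $Z$ on $A_{i+1}$. For $x\in A_i\setminus A_{i+1}$, comparing a minimizer $b$ with a point of $A_{i+1}$ nearest to $x$ gives
\[
\gamma_i\big(d(x,b)-r_x\big)\le\theta^{i+1}\big(d(x,b)+r_x\big).
\]
Hence $d(x,b)\le\frac{1+3\theta}{1-\theta}r_x\le23r_x$, and the extension equals $F_x(Z)$ at $x$. The function equal to $s_xU_x$ on $A_i\setminus A_{i+1}$ and to zero on $A_{i+1}$ is $2\kappa_i$-Lipschitz, because $r_x\le d(x,x')$ for all $x'\in A_i\setminus\{x\}$. Since $\gamma_i+2\kappa_i=\theta^i$, the claim follows.

We have $B_l\subset A_{\min\{16l,I\}}$ and $\theta^{16l}=16^{-l}$, so $Z$ is admissible. Also, $|Z|\le|Z(o)|+1\le2$.

\emph{Step 3: shifts.} The random vector $Z$ has the density
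\[
\varrho(z)=\prod_{x\in A}\frac1{s_x}\,\chi\Big(\frac{z(x)-F_x(z)}{s_x}\Big),
\]
and $Z+tg$ has the density $\varrho(z-tg)$. Replacing $z$ with $z-tg$ decreases the argument of the factor with index $x$ by
\[
h_x(z):=\frac{tg(x)+F_x(z-tg)-F_x(z)}{s_x}.
\]
For $x\in A_i\setminus A_{i+1}$, this quantity depends only on the coordinates of $z$ in $A_{i+1}$. Every $b$ in the definition of $F_x$ satisfies $|g(x)-g(b)|\le23r_x$. Therefore $|h_x(z)|\le\bar h_x:=23t/\kappa_i$ for all $z\in\R^A$. Also, $|h_o|\le\bar h_o:=t$.

The function $\sqrt\chi$ is absolutely continuous, and its derivative has $L_2$-norm $\pi/2$. Thus
\[
\int_\R\sqrt{\chi(v)\chi(v-h)}\,dv=1-\frac12\big\|\sqrt\chi-\sqrt{\chi(\cdot-h)}\big\|_{L_2}^2\ge1-\frac{\pi^2h^2}8 .
\]
We integrate first in the coordinates from $A_0\setminus A_1$, then in those from $A_1\setminus A_2$, and so on. This gives
\[
\int_{\R^A}\sqrt{\varrho(z)\varrho(z-tg)}\,dz\ge\prod_{x\in A}\Big(1-\frac{\pi^2\bar h_x^2}8\Big)_+\ge1-\frac{\pi^2}8\sum_{x\in A}\bar h_x^2 .
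\]
By the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:shift} is at most
\[
\big\|\sqrt\varrho-\sqrt{\varrho(\cdot-tg)}\big\|_{L_2}\le\frac\pi2\Big(\sum_{x\in A}\bar h_x^2\Big)^{1/2}.
\]
Finally, \eqref{eq:size} yields
\[
\sum_{x\in A}\bar h_x^2\le t^2+t^2n\Big(\frac{92}{1-\theta}\Big)^2\sum_{i\ge0}(i+1)2^{-i/2}.
\]
The series converges, and \eqref{eq:shift} follows.
\end{proof}

We use the following form of the Vapnik--Chervonenkis theorem \cite[Theorem~8.3.23]{Ve}. If $Z_1,\ldots,Z_m$ are independent copies of a random vector $Z$ in $\R^n$, then
\begin{equation}\label{eq:VC}
\E\sup_H\Big|\frac{|\{j:Z_j\in H\}|}m-\Prob(Z\in H)\Big|\le C_3\sqrt{\frac{n+1}m}.
\end{equation}
The supremum is over closed half-spaces, which form a class of VC dimension $n+1$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose a set $A$ with $n:=|A|\le N$ and $\int d(x,A)\mu(dx)\le2e_N(\mu)$. If $e_N(\mu)=0$, take the support of $\mu$. Apply Lemma~\ref{lem:ext}, and then apply Lemma~\ref{lem:random} to the resulting hierarchy. Put $t:=1/(2C_2\sqrt n)$.

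Let $\zeta\ne0$ be a signed measure on the metric space $A$, and choose $g\in\LL(A)$ with $\zeta(g)=\|\zeta\|$. Consider the slab
\[
E_\zeta:=\{z\in\R^A:|\zeta(z)|<t\|\zeta\|/2\}.
\]
The events $\{Z\in E_\zeta\}$ and $\{Z+tg\in E_\zeta\}$ are disjoint. By \eqref{eq:shift}, their probabilities differ by at most $1/2$. Hence $\Prob(Z\notin E_\zeta)\ge1/4$.

Let $m:=\lceil256C_3^2(n+1)\rceil$. By \eqref{eq:VC}, there are admissible functions $z_1,\ldots,z_m:A\to[-2,2]$ for which the supremum in \eqref{eq:VC} is at most $1/16$. The complement of $E_\zeta$ is a disjoint union of two closed half-spaces, so it contains $z_j$ for at least $m/8$ indices $j$. Consequently, for all signed measures $\zeta$ on $A$,
\begin{equation}\label{eq:finite}
\|\zeta\|\le\frac{32C_2\sqrt n}m\sum_{j=1}^m|\zeta(z_j)| .
\end{equation}

Define $\F_N(\mu):=\{f_0,f_1,\ldots,f_m\}$, where
\[
f_0:=\frac u{2C_1\sqrt n},\qquad f_j:=\frac{Tz_j}{C_1},\quad j=1,\ldots,m .
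\]
These functions belong to $\LL$ by Lemma~\ref{lem:ext}. For a finite signed measure $\xi$ on $\SS_1$, put $\zeta(\{a\}):=\xi(w_a)$, so that $\zeta(z)=\xi(Tz)$. Every $g\in\LL$ satisfies $|g-T(g|_A)|\le u$, and therefore $\xi(g)\le|\xi|(u)+\|\zeta\|$, where $|\xi|$ is the variation of $\xi$. By \eqref{eq:finite},
\[
\|\xi\|\le|\xi|(u)+\frac{32C_1C_2\sqrt n}m\sum_{j=1}^m|\xi(f_j)| .
\]
We apply this inequality to the measures $\xi_y$ from \eqref{eq:D} and integrate in $y$. Let $\mu':=\Pi'(\,\cdot\,,\SS_2)$. In view of \eqref{eq:L1},
\[
D(\Pi,\Pi')\le\mu(u)+\mu'(u)+64C_1C_2\sqrt n\max_{1\le j\le m}\Delta_{f_j}(\Pi,\Pi').
\]
Since $\mu'(u)\le\mu(u)+2C_1\sqrt n\,\Delta_{f_0}(\Pi,\Pi')$ and $\mu(u)\le220e_N(\mu)$, this proves \eqref{eq:main}. Taking the infimum over $N$ gives \eqref{eq:modulus}.
\end{proof}

\section{Optimality of the Bounds}\label{s4}

This section proves Theorem~\ref{th:lower}. In both parts we construct a random probability measure $\nu$ on $\SS_1$ with $\E\nu=\mu$. It is a Borel function of finitely many random points of $\SS_1$ or of a finite set. Therefore it can be realized as a Borel function $y\mapsto\nu_y$ of a uniformly distributed $y\in[0,1]$. The measure $\Pi'(dx,dy):=\nu_y(dx)\,dy$ belongs to $\mathcal M(\mu)$, and
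\begin{equation}\label{eq:realize}
D(\Pi_0,\Pi')=\E\|\nu-\mu\|,\qquad \Delta_f(\Pi_0,\Pi')\le\E|\nu(f)-\mu(f)| .
\end{equation}

For a finite nonempty set $A\subset\SS_1$, let $\{S_a\}_{a\in A}$ be a Borel partition of $\SS_1$ such that $d(x,a)=d(x,A)$ on $S_a$. Put
\[
m_a:=\mu(S_a),\qquad c_a:=\int_{S_a}d(x,a)\,\mu(dx),\qquad \bar c:=\sum_{a\in A}c_a .
\]
If $m_a>0$, let $\mu_a$ be $\mu$ conditioned on $S_a$. Then $|\mu_a(f)-f(a)|\le c_a/m_a$ for $f\in\LL$.

\begin{proof}[Proof of Theorem~\ref{th:lower}{\rm(a)}]
Choose $A$ with $\bar c\le\eta$, and consider only the indices $a$ with $m_a>0$. The vector $(m_a)$ lies in the polytope
\[
\Big\{(\vartheta_a):\ \vartheta_a\ge0,\ \sum_a\vartheta_a=1,\ \sum_a\vartheta_a\mu_a(f_j)=\mu(f_j),\ j=1,\ldots,N\Big\}.
\]
Hence it is the mean of a random vertex $\vartheta$. There are $N+1$ equality constraints, so the set $A_\vartheta:=\{a:\vartheta_a>0\}$ has at most $N+1$ points. For $\nu:=\sum_a\vartheta_a\mu_a$ we have $\E\nu=\mu$ and $\nu(f_j)=\mu(f_j)$ for all $j$. The function $d(\cdot,A_\vartheta)\in\LL$ shows that
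\[
\|\nu-\mu\|\ge e_{N+1}(\mu)-\sum_a\vartheta_ac_a/m_a .
\]
The expectation of the last sum is $\bar c\le\eta$. It remains to apply \eqref{eq:realize}.
\end{proof}

Part (b) follows from the next lemma. Its proof resamples $\mu$ within cells if the cells are spread out, and it moves mass between neighboring cells otherwise.

\begin{lemma}\label{lem:perturb}
Let $t>0$ and $e_N(\mu)\ge Nt$. There are a number $s\ge Nt$ and a random signed measure $\xi$ with $\xi(\SS_1)=0$, $\E\xi=0$, and $\xi\ge-3\mu$, such that
\[
\E\|\xi\|\ge10^{-5}s,\qquad \sup_{f\in\LL}\E|\xi(f)|\le65\sqrt{st}.
\]
\end{lemma}

\begin{proof}
For finite nonempty sets $A\subset\SS_1$, let
\[
\Gamma(A):=t|A|+\int d(x,A)\,\mu(dx).
\]
Fix $A$ with $\Gamma(A)\le\inf\Gamma+t/2$. Put $n:=|A|$ and $s:=\Gamma(A)=nt+\bar c$. If $n\le N$, then $\bar c\ge e_N(\mu)\ge Nt$. If $n>N$, then $nt>Nt$. Thus $s\ge Nt$.

\emph{Case 1: $\bar c\ge16nt$.} Consider the cells with $c_a>0$. Let $k_a:=\lceil c_a/(16t)\rceil$. Then
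\[
k:=\sum_ak_a\le\frac{\bar c}{16t}+n\le\frac{\bar c}{8t}.
\]
The function $u_a(x):=d(x,a)+c_a/m_a$ has integral $2c_a$ over $S_a$. Take independent points $X_{a,j}\in S_a$, $j=1,\ldots,k_a$, with distributions $u_a\,d\mu/(2c_a)$ on $S_a$. Define
\[
W_{a,j}:=\frac{2c_a}{k_au_a(X_{a,j})}\le\frac{2m_a}{k_a},\qquad
\xi:=\sum_{a,j}W_{a,j}(\delta_{X_{a,j}}-\mu_a).
\]
Then $\xi(\SS_1)=0$ and $\xi\ge-2\mu$. Since $\E[W_{a,j}\delta_{X_{a,j}}]=m_a\mu_a/k_a$, each summand has mean zero. Its value on $f\in\LL$ is at most $W_{a,j}u_a(X_{a,j})\le32t$ in absolute value. By independence,
\[
\E\,\xi(f)^2\le k(32t)^2\le128st .
\]

Let $X$ be the set of sampled points, and put $h:=d(\cdot,A)-d(\cdot,A\cup X)$. Then $h\ge0$ and $h/2\in\LL$. The inequality $\Gamma(A\cup X)\ge\Gamma(A)-t/2$ gives $\mu(h)\le kt+t/2\le\bar c/4$. Moreover,
\[
\xi(h)\ge\sum_{a,j}W_{a,j}\,d(X_{a,j},A)-2\mu(h),
\]
and the expectation of the sum is $\bar c$. Hence $\E\|\xi\|\ge\bar c/4\ge s/5$.

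\emph{Case 2: $\bar c<16nt$ and $n=1$.} Here $s<17t$. Let $\xi:=\delta_X-\mu$, where $X$ has distribution $\mu$. Then $\xi(\SS_1)=0$, $\E\xi=0$, and $\xi\ge-\mu$. The function $d(\cdot,X)$ shows that $\|\xi\|\ge e_1(\mu)\ge t>s/17$. For $f\in\LL$ we have $\E|\xi(f)|\le2\bar c\le8\sqrt{st}$.

\emph{Case 3: $\bar c<16nt$ and $n\ge2$.} Here $s<17nt$. The set $G:=\{a\in A:c_a\le32t\}$ has more than $n/2$ points, so $|G|\ge2$. For $a\in G$ put
\[
\ell_a:=d(a,G\setminus\{a\}),\qquad
\psi_a:=\big(d(\cdot,G\setminus\{a\})-d(\cdot,a)\big)_+,\qquad
I_a:=\int_{S_a}\psi_a\,d\mu .
\]
The function $d(\cdot,A\setminus\{a\})-d(\cdot,A)$ vanishes outside $S_a$ and is at most $\psi_a$ on $S_a$. Thus $\Gamma(A\setminus\{a\})\ge\Gamma(A)-t/2$ implies $I_a\ge t/2$. Since $\ell_a-2d(\cdot,a)\le\psi_a\le\ell_a$,
\begin{equation}\label{eq:cells}
t/2\le I_a\le m_a\ell_a\le I_a+64t\le129I_a .
\end{equation}

There is a mapping $a\mapsto a^\circ$ of $G$ into itself such that
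\[
a^\circ\ne a,\qquad d(a,a^\circ)\le2\ell_a,\qquad \ell_{a^\circ}\le\ell_a,
\]
and each point has at most two preimages. Indeed, assign to each point of $G$ one of its nearest neighbors in $G$. For each $b\in G$, list the points $a_1,\ldots,a_r$ to which $b$ is assigned so that $\ell_{a_1}\le\cdots\le\ell_{a_r}$. Put $a_1^\circ:=b$ and $a_j^\circ:=a_{j-1}$ for $j\ge2$. The displayed properties follow from the triangle inequality and from $\ell_b\le d(b,a_1)=\ell_{a_1}$. A preimage of $b$ is either the first point of the list of $b$ or the successor of $b$ in the list containing $b$.

Let $\beta_a:=t/(2\ell_a)$. By \eqref{eq:cells}, $\beta_a\le\min\{m_a,m_{a^\circ}\}$. With independent symmetric signs $\epsilon_a$, define
\[
\xi:=\sum_{a\in G}\epsilon_a\beta_a(\mu_a-\mu_{a^\circ}).
\]
Then $\xi(\SS_1)=0$ and $\E\xi=0$. Each cell occurs in at most three summands, so $\xi\ge-3\mu$. The value of a summand on $f\in\LL$ is bounded in absolute value by
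\[
\beta_a\big(c_a/m_a+2\ell_a+c_{a^\circ}/m_{a^\circ}\big)\le65t .
\]
Hence $\E\,\xi(f)^2\le n(65t)^2\le65^2st$.

The functions $\psi_a$ are 2-Lipschitz, and the sets $\{\psi_a>0\}$ are disjoint. Therefore $h:=\sum_{a\in G}\epsilon_a\psi_a$ satisfies $h/4\in\LL$. Since $\psi_a=0$ on $S_{a^\circ}$, independence of the signs and \eqref{eq:cells} give
\[
4\,\E\|\xi\|\ge\E\,\xi(h)=\sum_{a\in G}\frac{tI_a}{2m_a\ell_a}\ge\frac{|G|\,t}{258}\ge\frac s{17\cdot516}.
\]
Thus $\E\|\xi\|\ge10^{-5}s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}{\rm(b)}]
Let $N$ be the largest integer with $e_N(\mu)>\eps\sqrt N$. It exists because $e_1(\mu)>\eps$ and $e_N(\mu)\le1$. Then
\[
\Omega_\mu(\eps)\le e_{N+1}(\mu)+\eps\sqrt{N+1}\le2\eps\sqrt{N+1}\le3\eps\sqrt N .
\]
Apply Lemma~\ref{lem:perturb} with $t:=\eps/\sqrt N$, and put
\[
\nu:=\mu+\frac{\eps}{65\sqrt{st}}\,\xi .
\]
Since $st\ge Nt^2=\eps^2$, the coefficient of $\xi$ is at most $1/65$. Hence $\nu$ is a random probability measure with mean $\mu$. By \eqref{eq:realize}, $\Delta(\Pi_0,\Pi')\le\eps$ and
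\[
D(\Pi_0,\Pi')\ge\frac{10^{-5}}{65}\,\eps\sqrt{s/t}\ge\frac{10^{-5}}{65}\,\eps\sqrt N\ge\frac{10^{-5}}{195}\,\Omega_\mu(\eps).\qedhere
\]
\end{proof}

\section{Moduli of Continuity of Transition Probabilities for MDPCIs}\label{s5}

Consider an MDPII whose sets $\W$, $\Y$, and $\A$ of hidden states, observations, and controls are Borel subsets of Polish spaces. Their metrics are $d\le1$, $d_\Y$, and $d_\A$. The dynamics is given by a stochastic kernel $P$ on $\W\times\Y$ given $\W\times\Y\times\A$. For a belief $z\in\PP(\W)$, the next hidden state and observation have the joint distribution
\[
R(\,\cdot\,|z,y,a):=\int_\W P(\,\cdot\,|w,y,a)\,z(dw).
\]
The transition probability $q(\,\cdot\,|z,y,a)$ of the MDPCI is the joint distribution of the next belief and the next observation. In the notation of Section~\ref{s2}, it is the measure $\phi$ corresponding to $\Pi=R(\,\cdot\,|z,y,a)$, with $\SS_1=\W$ and $\SS_2=\Y$.

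According to \cite[Theorem~6.2]{FKZSIAM}, semi-uniform Feller continuity of $P$ and of $q$ are equivalent. The following assumption adds a rate to this property of $P$.

\begin{Assumption}\label{ass:mod}
There is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that, for all values of the arguments,
\[
\Delta\big(P(\,\cdot\,|w,y,a),P(\,\cdot\,|w',y',a')\big)\le\omega\big(d(w,w')+d_\Y(y,y')+d_\A(a,a')\big).
\]
\end{Assumption}

If $\omega$ can be chosen linear, we call $P$ \emph{semi-uniformly Lipschitz}. The next theorem also allows the model itself to be perturbed. The choice $P'=P$ and $\eps=0$ gives a modulus of continuity for $q$.

\begin{theorem}\label{th:MDPCI}
Let $P$ satisfy Assumption~\ref{ass:mod}. Let $P'$ be another stochastic kernel on the same spaces with $\Delta(P(\,\cdot\,|w,y,a),P'(\,\cdot\,|w,y,a))\le\eps$ for all $(w,y,a)$, and let $q'$ be the transition probability of its MDPCI. Then
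\[
D\big(q(\,\cdot\,|z,y,a),q'(\,\cdot\,|z',y',a')\big)\le3C\,\Omega_\mu\big(\eps+\omega(r)\big),
\]
where $\mu:=R(\,\cdot\,,\Y|z,y,a)$ and $r:=\|z-z'\|+d_\Y(y,y')+d_\A(a,a')$.
\end{theorem}

\begin{proof}
Define $R'$ from $P'$ in the same way as $R$, and let $\gamma$ be a coupling of $z$ and $z'$. The definition of $\Delta$ and the triangle inequality give
\[
\Delta\big(R(\,\cdot\,|z,y,a),R'(\,\cdot\,|z',y',a')\big)\le\eps+\int\omega\big(d(w,w')+d_\Y(y,y')+d_\A(a,a')\big)\,\gamma(dw,dw').
\]
We apply Jensen's inequality and take the infimum over $\gamma$. It follows that the left-hand side is at most $\eps+\omega(r)$. Inequality \eqref{eq:modulus} and Lemma~\ref{lem:filter} complete the proof.
\end{proof}

\begin{corollary}\label{cor:holder}
Let $P$ be semi-uniformly Lipschitz.
\begin{itemize}
\item[{\rm(a)}] If $\W$ is a bounded Borel subset of $\R^k$ and $d(w,w')=\min\{1,|w-w'|\}$, then $q$ is H\"older continuous in the distance $D$ with exponent $2/(k+2)$.
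\item[{\rm(b)}] If $\W$ is finite, then $q$ is Lipschitz continuous in the distance $D$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), a partition into cubes gives $e_N(\mu)\le KN^{-1/k}$, where $K$ depends only on $\W$. For $0<\eps\le1$, the choice $N=\lceil\eps^{-2k/(k+2)}\rceil$ yields $\Omega_\mu(\eps)\le(K+\sqrt2)\eps^{2/(k+2)}$. We use Theorem~\ref{th:MDPCI} when $\omega(r)\le1$ and the bound $D\le2$ otherwise. In case (b), $\Omega_\mu(\eps)\le\eps\sqrt{|\W|}$, and the same theorem applies.
\end{proof}

\section{Moduli of Continuity of Transition Probabilities for Belief-MDPs}\label{s6}

Suppose that $P$ does not depend on the current observation. This is Platzman's model in the terminology of \cite{FK,FKZSIAM}, and it includes POMDPs. The transition probability of the belief-MDP is the marginal $\hat q(\,\cdot\,|z,a):=q(\,\cdot\,,\Y|z,a)$. Under Assumption~\ref{ass:mod}, Lemma~\ref{lem:filter} and Theorem~\ref{th:MDPCI} give
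\begin{equation}\label{eq:belief}
\|\hat q(\,\cdot\,|z,a)-\hat q(\,\cdot\,|z',a')\|\le3C\,\Omega_\mu\Big(\omega\big(\|z-z'\|+d_\A(a,a')\big)\Big),
\end{equation}
where $\mu=R(\,\cdot\,,\Y|z,a)$. Likewise, Corollary~\ref{cor:holder} holds for $\hat q$ in the Kantorovich--Rubinstein metric.

One might expect a better modulus for $\hat q$ than for $q$, since $\hat q$ does not record the observation. The following example shows that there is no such gain, even for POMDPs with independent and identically distributed hidden states.

\begin{example}\label{exa:sharp}
Let $\mu\in\PP(\W)$ be any measure other than a Dirac measure, so that $e_1(\mu)>0$. Put
\[
\Y:=[0,1],\qquad \A:=\{0\}\cup\{2^{-j}:\ j=1,2,\ldots,\ 2^{-j}<e_1(\mu)\}.
\]
For $a\in\A\setminus\{0\}$, let $\Pi_a\in\mathcal M(\mu)$ be given by Theorem~\ref{th:lower}(b) with $\eps=a$. As before, $\Pi_0$ is the product measure. Define $P(\,\cdot\,|w,a):=\Pi_a$. Disintegration gives $\Pi_a(dw',dy)=\mu(dw')Q(dy|a,w')$. Thus the model is a POMDP with the state transition probability $\mu$ and the observation kernel $Q$.

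For $a\ne a'$ we have $\Delta(\Pi_a,\Pi_{a'})\le a+a'\le3|a-a'|$, so $P$ is semi-uniformly Lipschitz. Furthermore, $\hat q(\,\cdot\,|z,0)=\delta_\mu$. The function $\nu\mapsto\|\nu-\mu\|$ belongs to $\LL(\PP(\W))$, and its integral with respect to $\hat q(\,\cdot\,|z,a)$ is $D(\Pi_0,\Pi_a)$. Together with \eqref{eq:belief} and $\Omega_\mu(3a)\le3\Omega_\mu(a)$, this gives
\[
c_*\Omega_\mu(a)\le\|\hat q(\,\cdot\,|z,a)-\hat q(\,\cdot\,|z,0)\|\le9C\,\Omega_\mu(a),\qquad a\in\A,\ z\in\PP(\W).
\]

In particular, let $\mu$ be uniform on $\W=[0,1]^k$. Any $N$ balls of radius $N^{-1/k}/4$ cover at most half of the cube, so $e_N(\mu)\ge N^{-1/k}/8$. Hence $\Omega_\mu(a)\ge a^{2/(k+2)}/8$. The exponent $2/(k+2)$ therefore cannot be increased for $\hat q$ or for $q$.
\end{example}

\begin{Remark}
If $\W$ is infinite, it carries a measure $\mu$ with infinite support. Then $e_N(\mu)>0$ for every $N$, and
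\[
\Omega_\mu(a)/a=\inf_{N\ge1}\big\{e_N(\mu)/a+\sqrt N\big\}\to\infty\quad\text{as }a\downarrow0 .
\]
Thus Example~\ref{exa:sharp} and Corollary~\ref{cor:holder}(b) show that all semi-uniformly Lipschitz models with the hidden state space $\W$ have Lipschitz filters if and only if $\W$ is finite. For POMDPs satisfying the total variation hypotheses of \cite{DKY1,DKY2}, the linear bounds obtained there are of better order than \eqref{eq:belief} when the support of $\mu$ is infinite. Such bounds do not extend to all semi-uniformly Lipschitz models, for which $\Omega_\mu$ is the optimal modulus up to a constant factor.
\end{Remark}

\end{document}
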